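\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsfonts}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defas}{\coloneqq}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\dmin}{\delta_{\min}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}

\begin{document}
\title{Value Iteration with Two Guesses per State:\\ A Short Proof for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Value Iteration with Two Guesses per State}
\institute{}
\maketitle

\begin{abstract}
Value Iteration (VI) approximates reachability and stochastic shortest path
values in a Markov chain (MC) by local Bellman updates, and it may need
exponentially many of them. Chatterjee, JafariRaviz, Saona, and Svoboda proved
that, after an almost-linear-time graph preprocessing, VI with guessed values
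needs only $(n\log(\wmax/\eps)/\dmin)^{\calO(\sqrt n)}$ updates. Here $n$ is the
number of states, $\wmax$ the largest weight, $\dmin$ the least positive
transition probability, and $\eps$ the error. Their proof nests binary searches
and verifies the guesses at ever higher precision. We give a short proof in which
no guess is verified. At each of at most $\sqrt n$ states we try only the lowest
and the highest value, and take a convex combination of the two outcomes.
As in the original result, arithmetic is exact. The preprocessing becomes
linear-time, and the number of updates drops to
$(2/\dmin)^{\calO(\sqrt n)}\log(\wmax/\eps)$.
\end{abstract}

\section{Introduction}

\paragraph{Markov Chains and Their Values.}
A Markov chain (MC) moves at random through a finite set of states. Two basic
quantities in probabilistic verification are the expected weight of the target
state that the chain reaches (weighted reachability) and the expected cost
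accumulated on the way to a target (stochastic shortest path, or SSP)~\cite{BK}.

\paragraph{Value Iteration and Guessing.}
Value Iteration (VI) keeps an estimate at every state and repeatedly recomputes it
from the estimates at the successors. One such step is a Bellman update.
VI needs little memory, but it can converge exponentially slowly~\cite{HM}.
Chatterjee, JafariRaviz, Saona, and Svoboda~\cite[Theorem~1]{CJSS} overcame this
for MCs with $n$ states. A preprocessing of the graph marks $\calO(\sqrt n)$
states, and VI converges much faster once the values of these states are fixed to
guesses. For fixed weights, error, and least transition probability, the total
number of updates is subexponential in $n$.

\paragraph{Question.}
The delicate part of that proof is finding the right guesses. It runs one binary
search inside another, so each comparison rests on an inexact recursive answer.
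This calls for an exact verification lemma, imported from stochastic
games~\cite{CMSS}, for an approximate version of that lemma, and for a tolerance
that shrinks by an exponential factor at each depth of the recursion.
Is any of this necessary for MCs?

\paragraph{Our Contribution.}
We show that it is not. We measure a vector by its \emph{residual}, the change
that a Bellman update would make, instead of by its distance to the value.
\begin{itemize}
\item \emph{A short proof.}
Guess the lowest possible value at a state $s$ and solve the rest of the chain.
Then do the same with the highest possible value. The residuals at $s$ of the two
answers have opposite signs, however inaccurate the answers are. In an MC the
residual is an affine function of the vector. Hence some convex combination of the
answers has residual zero at $s$, and it inherits their residual bound at the other
states. Errors therefore do not grow in the recursion. Apart from this
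observation, we need only one pigeonhole argument and one explicit potential.
\item \emph{Better bounds.}
For both objectives, the preprocessing takes linear instead of almost linear time,
and the number of updates is linear in $\log(1/\eps)$ instead of polynomial of
degree $\calO(\sqrt n)$; see Theorem~\ref{thm:main}. The whole algorithm can be run
with a working memory of $\calO(n)$ numbers, against $\calO(n^{3/2})$
in~\cite{CJSS}. As there, we count operations on exact numbers.
\end{itemize}

\paragraph{Related Works.}
The closest work is~\cite{CJSS}. From it we take the problem and the plan of
guessing on a few breadth-first levels and running VI elsewhere. A similar plan
was used earlier for the ARRIVAL problem~\cite{GHH}. Our tools are classical.
Selecting levels by their residue is Baker's shifting technique~\cite{Baker}.
The potential is a variant of the weights that make the SSP operator a contraction
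in Tseng's analysis~\cite{Tseng}. Opposite signs on opposite faces of a box are the
hypothesis of the Poincar\'e--Miranda theorem (see~\cite[Proposition~3.3]{HLS}),
and our convex combination is one step of the method of false position.
The affine dependence of an MC on unknown values is also exploited in decomposition
methods~\cite{Parr} and in Sound VI~\cite{QK}. What we add is the combination of
these tools that removes search and verification from the proof.

Another route to the theorem goes through general algorithms for maximum-norm
contractions, which apply after rescaling the coordinates by a potential.
Polynomially many evaluations suffice if exponential work between them is
allowed~\cite{CLY}. Recent preprints give subexponential~\cite{FH} and
quasipolynomial~\cite{SF} running time, and Fearnley~\cite{Fearnley} presents a
polynomial-time algorithm due to OpenAI. The strongest of these results need
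asymptotically fewer updates than we do, but they solve a much harder, nonlinear
problem. Our aim is an elementary proof, and we use none of them.

\section{Preliminaries}

\paragraph{Notation.}
Inequalities and absolute values of vectors are coordinatewise, $\one$ is the
all-ones vector, and $\|\cdot\|$ is the maximum norm. The vector $x[s\gets\gamma]$
is $x$ with its coordinate $s$ replaced by $\gamma$. In asymptotic bounds, every
logarithm is read as at least~$1$.

\paragraph{Markov Chain (MC).}
An MC $M=(S,E,\delta)$ has $n\defas|S|\ge2$ states and moves from $s$ to $s'$ with
probability $\delta(s,s')$. The edges $E$ are the pairs with $\delta(s,s')>0$, and
$\dmin$ is the least probability of an edge. (The single-successor decision states
allowed in~\cite{CJSS} are states with one edge of probability~$1$.) We put
\[
\rho\defas 2/\dmin\ge 2 .
\]

\paragraph{Objectives and Value.}
Let $T\subseteq S$ be a set of absorbing target states.
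\begin{itemize}
\item \emph{Weighted reachability} has weights $w\colon T\to[0,\infty)$, which we
extend by zero to $S$. A play pays the weight of the target it reaches, or $0$ if
it reaches none.
\item \emph{SSP} has weights $w\colon S\to(0,\infty)$. A play pays the total weight
of its states up to and including the first target, or $\infty$ if it reaches none.
\end{itemize}
The value $\val(s)$ is the expected payment from $s$. An
\emph{$\eps$-approximation} is a vector $x$ with $\|x-\val\|\le\eps$. Let $\wmax$ be
the largest weight.\footnote{In~\cite{CJSS} this maximum is written over $T$. For
SSP it has to range over all states, since otherwise the initial upper bound used
there need not bound the value.} The case $\wmax=0$ is trivial, so by decreasing
$\eps$ we may assume $0<\eps\le\wmax/2$.

For SSP we assume, as in~\cite{CJSS}, that every state has a path to $T$. This
loses nothing. If a state can reach a state with no path to $T$, then its value is
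$\infty$. Two backward graph searches remove all such states, and no edge leaves
the remaining ones.

\paragraph{Levels.}
Let $Z$ consist of $T$ and the states with no path to $T$. On $Z$ the value equals
$w$. For $A\supseteq Z$, let $d_A(s)$ be the length of a shortest path from $s$ to
$A$; it is less than $n$. We call $d_Z(s)$ the \emph{level} of $s$.

\paragraph{Bellman Update and Residual.}
For $A\supseteq Z$, let $Q_A$ be the transition matrix with the rows of $A$ replaced
by zeros. The Bellman operator and the residual are the affine maps
\[
Bx\defas w+Q_Zx \qquad\text{and}\qquad r(x)\defas Bx-x .
\]
A \emph{Bellman update} evaluates $Bx$ at one state. Outside $Z$ this is the usual
update for either objective, and on $Z$ it returns the known value. The only fact
about MCs that we take from the literature is that $\val$ is finite and satisfies
$B\,\val=\val$~\cite[Chapter~10]{BK}.

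\paragraph{Preprocessing.}
A preprocessing is a linear-space algorithm that reads the graph $(S,E)$ and the
set $T$, but no probabilities or weights.

\section{Value Iteration with Two Guesses for MCs}

We prove the following strengthening of~\cite[Theorem~1]{CJSS}.

\begin{theorem}\label{thm:main}
Consider an MC with $n$ states, a weighted reachability or SSP objective, and an
error $\eps>0$. After a preprocessing that takes $\calO(n+|E|)$ steps and linear
space, an $\eps$-approximation of the value can be computed, in exact arithmetic,
with
\[
\calO\!\left(n\left(\frac{4}{\dmin}\right)^{\lceil\sqrt n\rceil}
\left(n\log\frac{2}{\dmin}+\log\frac{\wmax}{\eps}\right)\right)
\]
Bellman updates. In particular,
$\left(n\log(\wmax/\eps)/\dmin\right)^{\calO(\sqrt n)}$ updates suffice.
\end{theorem}

\paragraph{Outline.}
Section~\ref{sec:potential} reduces the task to finding a vector with small
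residual. Section~\ref{sec:choose} marks the states to be guessed.
Section~\ref{sec:vi} makes the residual small at the unmarked states, and
Section~\ref{sec:guess} at the marked ones. Section~\ref{sec:count} counts the
updates.

\subsection{Levels and a Potential}\label{sec:potential}

All the estimates we need come from one computation.

\begin{lemma}[Potential]\label{lem:potential}
Let $A\supseteq Z$, and suppose that $d_A(s)\le k$ for all $s$. Then the vector
$h(s)\defas2\rho^k-\rho^{k-d_A(s)}$ satisfies $\one+Q_Ah\le h$. Moreover, for all
$x\in\RR^S$ and all integers $t\ge0$,
\begin{equation}\label{eq:decay}
\|Q_A^t\,x\|\le 2\left(1-\frac{1}{2\rho^k}\right)^{t}\|x\| .
\end{equation}
\end{lemma}

\begin{proof}
Note that $1\le\rho^k\le h(s)\le2\rho^k$. If $s\in A$, then
$(Q_Ah)(s)=0\le h(s)-1$. Otherwise, let $d\defas d_A(s)\ge1$. With probability at
least $\dmin=2/\rho$, the state $s$ moves to a state at distance $d-1$ from $A$, so
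\[
(Q_Ah)(s)\le 2\rho^k-\frac{2}{\rho}\,\rho^{k-d+1}=h(s)-\rho^{k-d}\le h(s)-1 .
\]
This proves the first claim, and it gives $Q_Ah\le(1-\frac1{2\rho^k})h$. Since $Q_A$
is nonnegative and $|x|\le\|x\|\rho^{-k}h$, we get
$|Q_A^tx|\le\|x\|(1-\frac1{2\rho^k})^t\rho^{-k}h$. Now~\eqref{eq:decay} follows from
$\rho^{-k}\|h\|\le2$.
\qed\end{proof}

Take the potential $h$ for $A=Z$ and $k=n$, and define
\[
u\defas\wmax h,\qquad
K\defas\{x\in\RR^S:0\le x\le u\},\qquad
\eta\defas\frac{\eps}{4\rho^n}.
\]
Every coordinate of $u$ is at most $U\defas2\wmax\rho^n$.

\begin{corollary}\label{cor:box}
(a) The operator $B$ maps the box $K$ into itself.
(b) If $\|r(x)\|\le\eta$, then $x$ is an $\eps$-approximation.
\end{corollary}

\begin{proof}
(a) For $x\in K$ we have $0\le Bx\le\wmax(\one+Q_Zh)\le u$.

(b) From $B\,\val=\val$ we get $\val-x=r(x)+Q_Z(\val-x)$. Iterating this identity
and using~\eqref{eq:decay} gives $\val-x=\sum_{t\ge0}Q_Z^t\,r(x)$. By~\eqref{eq:decay}
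again, the sum has norm at most $4\rho^n\eta=\eps$.
\qed\end{proof}

\subsection{Choosing the States to Guess}\label{sec:choose}

From now on, $k\defas\lceil\sqrt n\rceil$.

\begin{lemma}[Preprocessing]\label{lem:pre}
In $\calO(n+|E|)$ steps, a preprocessing finds a set $I\subseteq S\setminus Z$ such
that $|I|\le\sqrt n$ and $d_{Z\cup I}(s)\le k$ for all $s$.
\end{lemma}

\begin{proof}
Compute $Z$ and the levels by backward breadth-first searches. Divide
$S\setminus Z$ into $k$ classes, possibly empty, according to the level modulo $k$.
Let $I$ be a smallest class, so $|I|\le n/k\le\sqrt n$. Along a shortest path to
$Z$, the level drops by one at each step. Within $k$ steps, the path therefore
reaches $Z$ or visits every class.
\qed\end{proof}

\subsection{Bellman Updates with Fixed Guesses}\label{sec:vi}

Let $F$ be one round of VI in which the states of $I$ keep their guesses:
$(Fx)(s)\defas x(s)$ for $s\in I$, and $(Fx)(s)\defas(Bx)(s)$ for $s\notin I$.
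We always run
\[
N\defas\left\lceil2\rho^k\ln(2U/\eta)\right\rceil
\]
rounds.

\begin{lemma}[Unmarked states]\label{lem:vi}
For $x\in K$, the vector $p\defas F^Nx$ lies in $K$, agrees with $x$ on $I$, and
satisfies $|r(p)(s)|\le\eta$ for all $s\notin I$.
\end{lemma}

\begin{proof}
The map $F$ does not change the coordinates in $I$, and it preserves $K$ by
Corollary~\ref{cor:box}(a). The increment $\Delta_t\defas F^{t+1}x-F^tx$ is zero on
$I$ and equals $r(F^tx)$ elsewhere. Subtracting consecutive rounds gives
$\Delta_{t+1}=Q_{Z\cup I}\Delta_t$. Also $\|\Delta_0\|\le U$, because $x$ and $Fx$
lie in $K$. By Lemma~\ref{lem:pre} and~\eqref{eq:decay},
$\|\Delta_N\|\le2Ue^{-N/(2\rho^k)}\le\eta$.
\qed\end{proof}

\subsection{Combining Two Guesses}\label{sec:guess}

In Algorithm~\ref{alg:solve}, the set $J$ holds the marked states that have no guess
yet, and $x$ records the guesses on $I\setminus J$.

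\begin{algorithm}[ht]
\caption{Two guesses per marked state}\label{alg:solve}
\begin{algorithmic}[1]
\Require A set $J\subseteq I$ and a vector $x\in K$
\Procedure{Solve}{$J,x$}
\If{$J=\emptyset$}
  \State \Return $F^Nx$ \Comment{Plain VI}
\EndIf
\State choose $s\in J$
\State $y\gets\textsc{Solve}(J\setminus\{s\},\,x[s\gets0])$ \Comment{Lowest guess}
\State $z\gets\textsc{Solve}(J\setminus\{s\},\,x[s\gets u(s)])$ \Comment{Highest guess}
\State $a\gets r(y)(s)$; \ $b\gets-r(z)(s)$ \Comment{Two Bellman updates}
\State \Return $y$ if $a=0$, and $(by+az)/(a+b)$ otherwise \label{line:mix}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness of Algorithm~\ref{alg:solve}]\label{lem:solve}
For $J\subseteq I$ and $x\in K$, the vector $p$ returned by
\textup{\textsc{Solve}}$(J,x)$ lies in $K$, agrees with $x$ on $I\setminus J$, and
satisfies $|r(p)(s')|\le\eta$ for all $s'\notin I\setminus J$.
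\end{lemma}

\begin{proof}
We use induction on $|J|$. The case $J=\emptyset$ is Lemma~\ref{lem:vi}. Otherwise,
the induction hypothesis gives $y,z\in K$ with $y(s)=0$ and $z(s)=u(s)$. By
Corollary~\ref{cor:box}(a), $By$ and $Bz$ lie in $K$, so
\[
a=(By)(s)\ge0\qquad\text{and}\qquad b=u(s)-(Bz)(s)\ge0 .
\]
Thus $p$ is a well-defined convex combination of $y$ and $z$. We have $r(p)(s)=0$:
this is immediate if $a=0$, and otherwise $r(p)(s)=(ba-ab)/(a+b)$ because $r$ is
affine. Each remaining claim about $p$ holds for both $y$ and $z$ by induction.
These claims are preserved under convex combinations, since $K$ is convex and $r$ is
affine.
\qed\end{proof}

\subsection{Counting the Updates}\label{sec:count}

\begin{proof}[of Theorem~\ref{thm:main}]
Find $I$ by Lemma~\ref{lem:pre}, and output $p\defas\textsc{Solve}(I,0)$.
Lemma~\ref{lem:solve} gives $\|r(p)\|\le\eta$, so $p$ is an $\eps$-approximation by
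Corollary~\ref{cor:box}(b).

The calls form a binary tree with $2^{|I|}\le2^k$ leaves. A leaf makes at most $nN$
Bellman updates, and every other call makes two. The total is at most $2^k(nN+2)$,
where
\[
N=\left\lceil2\rho^k\ln\left(16\rho^{2n}\wmax/\eps\right)\right\rceil .
\]
As $2\rho=4/\dmin$, this is the first bound. It is at most
$(2/\dmin)^{\calO(\sqrt n)}\log(\wmax/\eps)$, which implies the second because
$n\ge2$.
\qed\end{proof}

Besides its Bellman updates, each call does only $\calO(n)$ arithmetic operations,
so the count does not conceal other work. The next two remarks describe separate
variants of the algorithm. Theorem~\ref{thm:main} does not depend on them.

\begin{remark}[Midpoints suffice]
The search in~\cite{CJSS} uses Bellman updates, comparisons, and midpoints.
We can restrict ourselves to the same operations by replacing line~\ref{line:mix}
with the following loop. While $r(y)(s)>\eta$, let $m\defas(y+z)/2$, and replace $y$
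by $m$ if $r(m)(s)\ge0$, and $z$ by $m$ otherwise. Then return $y$.
Throughout, $r(y)(s)\ge0\ge r(z)(s)$. The difference of these two numbers starts at
no more than $2U$ and halves in each round. Hence there are at most
$\lceil\log_2(2U/\eta)\rceil\le N$ rounds, each with one Bellman update and no
recursive call. The output is a convex combination of the original $y$ and $z$ whose
residual at $s$ lies in $[0,\eta]$. So Lemma~\ref{lem:solve} and the bounds of
Theorem~\ref{thm:main} still hold.
\end{remark}

\begin{remark}[Linear working memory]
In the run of $\textsc{Solve}(I,0)$, every argument $x$ is zero outside $I$.
The map $F^N$ is affine and keeps the coordinates in $I$. By induction, every
returned vector $p$ therefore equals $F^Np_I$, where $p_I$ agrees with $p$ on $I$ and
is zero elsewhere. It is thus enough for a call to return the restrictions of $p$
and $r(p)$ to $I$. A leaf obtains them with $|I|$ extra updates, and
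line~\ref{line:mix} combines both with the same coefficients. One last run of VI
recovers the full output. The stack then holds $\calO(|I|^2)=\calO(n)$ numbers, and
all runs of VI share $\calO(n)$ further numbers.
\end{remark}

\section{Conclusion and Future Works}

For MCs, the guessing theorem of~\cite{CJSS} needs neither nested binary search nor
verification of guesses. Two extreme guesses per marked state and a single tolerance
are enough, and they give better bounds. The proof relies on the Bellman operator
being affine. In a Markov decision process, a convex combination of two vectors with
small residual can have a large residual, so we make no claim about that model.
We have also not studied rounding errors or performance on benchmarks, and both are
natural next steps.

\begin{thebibliography}{99}

\bibitem{BK}
Baier, C., Katoen, J.P.: Principles of Model Checking. MIT Press (2008)

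\bibitem{Baker}
Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs.
J. ACM \textbf{41}(1), 153--180 (1994)

\bibitem{CJSS}
Chatterjee, K., JafariRaviz, M., Saona, R., Svoboda, J.: Value iteration with
guessing for Markov chains and Markov decision processes. arXiv:2505.06769 (2025)

\bibitem{CMSS}
Chatterjee, K., Meggendorfer, T., Saona, R., Svoboda, J.: Faster algorithm for
turn-based stochastic games with bounded treewidth. In: SODA (2023)

\bibitem{CLY}
Chen, X., Li, Y., Yannakakis, M.: Computing a fixed point of contraction maps in
polynomial queries. In: STOC (2024). arXiv:2403.19911

\bibitem{Fearnley}
Fearnley, J.: How OpenAI solved the $L_\infty$-norm contraction problem in
polynomial time. arXiv:2612.02217 (2026)

\bibitem{FH}
Feodorov, A., Haslebacher, S.: Faster approximate fixed points of
$\ell_\infty$-contractions. arXiv:2604.01006 (2026)

\bibitem{GHH}
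G\"artner, B., Haslebacher, S., Hoang, H.P.: A subexponential algorithm for ARRIVAL.
In: ICALP (2021)

\bibitem{HM}
Haddad, S., Monmege, B.: Interval iteration algorithm for MDPs and IMDPs.
Theor. Comput. Sci. \textbf{735}, 111--131 (2018)

\bibitem{HLS}
Hollender, A., Lawrence, C., Segal-Halevi, E.: Computing approximate roots of
monotone functions. arXiv:2310.07333 (2023)

\bibitem{Parr}
Parr, R.: Flexible decomposition algorithms for weakly coupled Markov decision
problems. In: UAI (1998). arXiv:1301.7405

\bibitem{QK}
Quatmann, T., Katoen, J.P.: Sound value iteration. In: CAV (2018). arXiv:1804.05001

\bibitem{SF}
Soleymani, A., Farina, G.: A quasipolynomial algorithm for $\ell_\infty$
contractions. arXiv:2610.30122 (2026)

\bibitem{Tseng}
Tseng, P.: Solving $H$-horizon, stationary Markov decision problems in time
proportional to $\log(H)$. Oper. Res. Lett. \textbf{9}(5), 287--297 (1990)

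\end{thebibliography}
\end{document}
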